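# Sharp bounds for stable Farkas multipliers in semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The stable Farkas lemma provides a multiplier for each linear objective. We study how fast the multipliers must vary with the objective when the feasible set may be described by any linear matrix inequality with auxiliary variables, called a lift. For a strictly feasible lift of a compact set, $\varepsilon$-optimal multipliers can be selected with Lipschitz constant $O(1/\varepsilon)$ on the unit ball of objectives. We show that reformulation cannot improve this bound in general: for a compact moment relaxation of order two in three variables, every fixed lift requires order at least $1/\varepsilon$. For each compact convex semi-algebraic set with nonempty interior in the plane, we show that the best order over all lifts is exactly $\varepsilon^{-(1/2-1/p)}$, where $p\ge 2$ measures the flatness of the curved boundary arcs. We give applications to moment relaxations and second-order cone programs.

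**Keywords** Stable Farkas lemma · Lagrange multipliers · Lipschitz selections · Semi-definite lifts · Second-order cone programming

**Mathematics Subject Classification** 90C22 · 90C31 · 90C46 · 14P10

## 1 Introduction

Farkas' lemma certifies each consequence of a finite linear system by a vector of multipliers. These certificates are well behaved: they can be chosen as a continuous piecewise linear function of the inequality being certified [16].

For a linear matrix inequality $F(x)\succeq0$ and a proper lower semicontinuous convex function $f$ that is finite at a feasible point, the *stable Farkas lemma* asserts that, for every vector $c$ and every scalar $r$,

$$[F(x)\succeq0\Rightarrow f(x)+c^Tx\ge r]\iff(\exists Z\succeq0)(\forall x)\ \ f(x)+c^Tx-\mathrm{Tr}[ZF(x)]\ge r .$$

Jeyakumar and Lee [9, Theorem 5.1] characterized this property by a closedness condition, and Pataki [11] later gave an excluded-matrix characterization for $f=0$. Stability in this sense concerns the existence of $Z$ for each $c$. One may hope to strengthen it so that $Z$ varies slowly with $c$, at least after two concessions: a loss $\varepsilon$ in the certified bound, and a better semi-definite description of the feasible set.

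We determine limits to this strengthening, which already appear for $f=0$. Let $F$ be a lift of a compact convex set $C$, and let $L_F(\varepsilon)$ be the least Lipschitz constant of a selection of $\varepsilon$-optimal multipliers on the unit ball of objectives. If $F$ is strictly feasible, interpolation on a grid gives $L_F(\varepsilon)=O(1/\varepsilon)$. Our first main result is that, for a compact set given by one strictly feasible $11\times11$ inequality, *every* lift has $L_F(\varepsilon)\ge\kappa_F/\varepsilon$ for small $\varepsilon$, with $\kappa_F>0$.

Our second main result solves the problem for all compact convex semi-algebraic sets with nonempty interior in the plane. The best order is $\varepsilon^{-(1/2-1/p)}$, where $p$ is the largest order of contact of a curved boundary arc with its tangent, and $p=2$ for polygons. The best Hölder exponent of exact multipliers is $p/(2(p-1))$, and one lift attains both. In both results the lift may have any size but does not depend on $\varepsilon$.

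The classical sensitivity theory of a given formulation is presented in [5]. Discontinuities of solutions of parametric semi-definite programs are studied in [3], and those of maximum-entropy inference on numerical ranges in [15]. Nearly optimal solutions that are polynomial in a time parameter are obtained in [1]. The closest predecessor of our first result is due to Delzell [6], who showed that representations of quartic forms as sums of squares of quadratic forms cannot in general be chosen continuously. These works concern a fixed formulation, whereas we obtain sharp rates over all lifts.

Our proofs use the correspondence between lifts and factorizations of Gouveia, Parrilo and Thomas [8], and Scheiderer's theorem on convex hulls of curves [13]. The idea of rescaling a sum of squares near a smooth point of a lift comes from the non-representability proofs of Scheiderer [14] and Fawzi [7]. We use it to estimate a linear functional of the multiplier.

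Section 2 collects definitions and two known tools. Section 3 proves the sharp bound $1/\varepsilon$, and Sect. 4 treats the plane. Section 5 applies the results to moment relaxations and second-order cone programs.

## 2 Preliminaries

Let $S_n$ be the space of symmetric $n\times n$ matrices. Vectors carry the Euclidean inner product and matrices the trace inner product. The letter $\kappa$, possibly with an index, denotes a positive constant.

Let $C\subset\mathbb R^m$ be nonempty, compact and convex. A *lift* of $C$ is an affine map $F:\mathbb R^m\times\mathbb R^k\to S_n$, with $k\ge0$, such that

$$C=\{x\mid F(x,w)\succeq0\text{ for some }w\}.$$

It is *strictly feasible* if some $F(x,w)$ is positive definite. Put

$$v(c):=\min_{x\in C}c^Tx,\qquad s(c,x):=c^Tx-v(c).$$

For $\varepsilon\ge0$, the set of *$\varepsilon$-multipliers* of the objective $c$ is

$$\Lambda_\varepsilon(c):=\{Z\succeq0\mid c^Tx-\mathrm{Tr}[ZF(x,w)]\ge v(c)-\varepsilon\ \ \forall(x,w)\}.$$

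Elements of $\Lambda_0(c)$ are *exact* multipliers. By Slater duality, they exist for every $c$ if $F$ is strictly feasible. An affine function that is bounded below is constant. So, by weak duality, for each $Z\in\Lambda_\varepsilon(c)$ there is $\beta\in[0,\varepsilon]$ with

$$\mathrm{Tr}[ZF(x,w)]=s(c,x)+\beta\qquad\forall(x,w).\tag{1}$$

We define $L_F(\varepsilon)$ as the infimum of the Lipschitz constants of the selections $c\mapsto Z(c)\in\Lambda_\varepsilon(c)$ on $\{\|c\|\le1\}$. An infimum over the empty set, including a distance to the empty set, is $+\infty$. Note that $\Lambda_{r\varepsilon}(rc)=r\Lambda_\varepsilon(c)$ for $r>0$, and that $L_F$ is unchanged by isometric changes of the coordinates $x$.

We use the following facts about semi-algebraic maps (see [4] and [7, Sect. 2.3]). A semi-algebraic set-valued map with nonempty values has a semi-algebraic selection. A semi-algebraic function on an open set is $C^3$ on a dense open subset, whose complement is finite in the one-variable case. A semi-algebraic function on $(0,\eta]$ is given near $0$ by a convergent Puiseux series, which may be differentiated term by term.

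A *factorization* on a set $\Gamma$ of objectives is a map $Z$ from $\Gamma$ to positive semi-definite matrices for which there are matrices $A(x)\succeq0$ with

$$\mathrm{Tr}[Z(c)A(x)]=s(c,x)\qquad\forall c\in\Gamma,\ \forall x\in C.$$

**Lemma 2.1** (cf. [8]) *Suppose that $C$ has nonempty interior and that $Z$ is a factorization on the unit sphere. Then $C$ has a strictly feasible lift for which the compressions of the matrices $Z(c)$ to a fixed subspace are exact multipliers.*

*Proof* Compress all matrices to the sum of the ranges of the $A(x)$. The traces do not change, and some finite average of the $A(x)$ becomes positive definite. Consider the affine space of pairs $(x,A)$ such that $\mathrm{Tr}[Z(c)A]=s(c,x)$ for all unit vectors $c$. Its projection to $\mathbb R^m$ contains $C$, and so equals $\mathbb R^m$. Hence the space has the form $\{(x,F(x,w))\}$ with $F$ affine. If $F(x,w)\succeq0$, then $s(c,x)\ge0$ for all $c$, so $x\in C$. Thus $F$ is a strictly feasible lift and $Z(c)\in\Lambda_0(c)$. □

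Scheiderer [13] proved that the closed convex hull of a semi-algebraic set of dimension at most one has a lift. We need the following consequence.

**Lemma 2.2** *Let $I$ be an interval and let $\gamma:I\to\mathbb R^d$ be bounded and semi-algebraic. Then there is a bounded semi-algebraic map $Y$ from $I$ to positive semi-definite matrices with the following property: whenever $\xi^T\gamma\ge0$ on $I$, there is $A_\xi\succeq0$ such that $\xi^T\gamma(a)=\mathrm{Tr}[Y(a)A_\xi]$ for all $a\in I$.*

*Proof* By [13], the closed convex hull of $\gamma(I)$ is $\pi(Q)$, where $Q=\{w\mid G(w)\succeq0\}$ and $\pi$, $G$ are affine. Restricting to the affine hull of $Q$ and removing the common kernel, we may assume that $G$ is strictly feasible [12]. Append a diagonal entry $1$ to $G$. By Slater duality, each affine function that is nonnegative on $Q$ has the form $\mathrm{Tr}[G(w)A]$ with $A\succeq0$. Let $A_\xi$ represent $\xi^T\pi(w)$.

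Choose $w(a)\in Q$ semi-algebraically with $\pi(w(a))=\gamma(a)$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the $A_\xi$. Then $Y(a):=\Pi G(w(a))\Pi$ satisfies the required identities. Some finite sum $A$ of the $A_\xi$ is positive definite on the range of $\Pi$, and $\mathrm{Tr}[Y(a)A]$ is bounded. Hence $Y$ is bounded. □

## 3 Sharp bounds for approximate multipliers

In this section we show that an elementary upper bound for $L_F$ is best possible, even when the lift is chosen freely.

**Proposition 3.1** *If $F$ is a strictly feasible lift of a compact convex set $C$, then $L_F(\varepsilon)=O(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof* Evaluating (1) at a strictly feasible point shows that $\|Z\|\le\kappa\|c\|$ for $Z\in\Lambda_0(c)$. Let $0<h\le1$, and choose $Z_g\in\Lambda_0(g)$ for each $g\in h\mathbb Z^m$. The weights $\omega_g(c):=\prod_i\max\{0,1-|c_i-g_i|/h\}$ satisfy $\sum_g\omega_g(c)=1$ and $\sum_g\omega_g(c)g=c$. The map $Z(c):=\sum_g\omega_g(c)Z_g$ has Lipschitz constant $O(1/h)$ on the unit ball. Since $v$ is Lipschitz,

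$$c^Tx-\mathrm{Tr}[Z(c)F(x,w)]=\sum_g\omega_g(c)v(g)\ge v(c)-\kappa_1h .$$

Take $h=\varepsilon/\kappa_1$. □

The lower bound rests on two quartics in the variables $(\xi_1,\xi_2,\sigma)$. Put

$$q_1=\xi_1(\xi_1-1),\quad q_2=\xi_2(\xi_2-1),\quad q_3=\xi_1\xi_2,\quad l=1-\xi_1-\xi_2,\quad e=q_1+q_2+2q_3 .$$

Then

$$q_1q_2-q_3^2=q_3l,\qquad e=l^2-l.\tag{2}$$

Define

$$R_\pm:=q_1^2+q_2^2+3q_3^2+e^2+2\sigma q_3l+(\sigma\mp1)^2+(\sigma\mp1)^4 .$$

Their difference $R_--R_+=12\sigma+8\sigma^3$ does not involve $\xi=(\xi_1,\xi_2)$.

**Lemma 3.1** *For each choice of sign, the following statements hold:*

(i) *$R_\pm$ is a sum of squares of polynomials of degree at most two, and $R_\pm(0,0,\pm1)=0$.*

(ii) *If $T$ is a polynomial map of degree at most two from $\mathbb R^2$ to a Euclidean space and $\|T(\xi)\|^2=R_\pm(\xi,\pm1)$, then $\|\partial_1\partial_2T\|^2=7\mp2$.*

*Proof* Let $\theta=\sigma\mp1$. By (2),

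$$(q_3+\theta l)^2+\theta^2(l-1)^2+(e-\theta^2)^2=q_3^2+e^2+2\theta q_3l+\theta^2+\theta^4 .$$

Since $2\sigma q_3l=2\theta q_3l\pm2(q_1q_2-q_3^2)$, we obtain

$$R_\pm=(q_1\pm q_2)^2+(2\mp2)q_3^2+(q_3+\theta l)^2+\theta^2(l-1)^2+(e-\theta^2)^2 .$$

This proves (i), and it gives

$$R_\pm(\xi,\pm1)=(q_1\pm q_2)^2+(3\mp2)q_3^2+(q_1+q_2+2q_3)^2.\tag{3}$$

So a map $T$ as in (ii) vanishes at $(0,0)$, $(1,0)$ and $(0,1)$. Hence $T=q_1T_1+q_2T_2+q_3T_3$ with constant vectors $T_i$, and $\partial_1\partial_2T=T_3$.

The six products $q_iq_j$, $i\le j$, are linearly independent. Indeed, a combination whose quartic part vanishes is a multiple of $q_1q_2-q_3^2$, which is not the zero polynomial. Thus $\|T_3\|^2$ is the coefficient of $q_3^2$ in (3), namely $7\mp2$. □

For $z\in\mathbb R^3$, let $\mu(z)\in\mathbb R^{34}$ list the monomials of degrees one to four, and let $\mathbf m(z)\in\mathbb R^{10}$ list those of degree at most two. The *moment matrix* is the affine map $M:\mathbb R^{34}\to S_{10}$ determined by $M(\mu(z))=\mathbf m(z)\mathbf m(z)^T$.

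Write a polynomial of degree at most four as $P(z)=P(0)+\hat P^T\mu(z)$. If $P$ is a sum of squares, then $P=\mathbf m^TG\mathbf m$ with $G\succeq0$, and so

$$P(0)+\hat P^Ty=\mathrm{Tr}[GM(y)]\ge0\qquad\text{whenever }M(y)\succeq0.\tag{4}$$

**Theorem 3.1** (Lower Bound for All Lifts) *Let $C\subset\mathbb R^m$ be compact and convex. Suppose that there are a linear map $\pi:\mathbb R^m\to\mathbb R^{34}$ and a nonempty open set $U\subset\mathbb R^3$ such that*

$$\mu(U)\subset\pi(C)\subset\{y\mid M(y)\succeq0\}.$$

*Then, for each lift $F$ of $C$, there is $\kappa>0$ with the following property. For each sufficiently small $\varepsilon>0$, there are objectives $c,c'$ in the unit ball with*

$$\|c-c'\|\le\varepsilon/\kappa,\qquad\operatorname{dist}(\Lambda_\varepsilon(c),\Lambda_\varepsilon(c'))\ge\kappa .$$

*In particular, $L_F(\varepsilon)\ge\kappa^2/\varepsilon$.*

*Proof* We may assume that $U$ is a ball. For $z\in U$, choose $(x(z),w(z))$ semi-algebraically with $\pi(x(z))=\mu(z)$ and $F(x(z),w(z))\succeq0$. The map $V(z):=F(x(z),w(z))^{1/2}$ is semi-algebraic. So it is $C^3$ near some closed ball $B\subset U$, with centre $z^0$ and radius $2\delta_0$, where $0<\delta_0\le1$.

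*Step 1: the objectives.* For $0<t\le\delta\le\delta_0$, put

$$P_\pm(z):=t^4R_\pm\Big(\frac{z_1-z_1^0}{t},\frac{z_2-z_2^0}{t},\frac{z_3-z_3^0}{\delta}\Big),\qquad c_\pm:=\pi^T\hat P_\pm .$$

Since $R_\pm$ has degree four and $t\le\delta\le1$, the coefficients of $P_\pm$ are bounded independently of $t$ and $\delta$. So $\|c_\pm\|\le\kappa_0$, with $\kappa_0$ independent of $t$ and $\delta$. The formula for $R_--R_+$ gives

$$\|c_+-c_-\|\le\kappa_1t^4/\delta^3.\tag{5}$$

By Lemma 3.1(i), $P_\pm$ is a sum of squares vanishing at $z^\pm:=z^0\pm(0,0,\delta)\in U$. Hence (4) gives $v(c_\pm)=-P_\pm(0)$.

*Step 2: a bound independent of $\delta$.* Let $\varepsilon\le1$ and $Z\in\Lambda_\varepsilon(c_\pm)$, and put $u(z):=Z^{1/2}V(z)$. By (1),

$$\|u(z)\|^2=P_\pm(z)+\beta\qquad\forall z\in B,\tag{6}$$

where $0\le\beta\le\varepsilon$. The entries of $u$ lie in the space of functions on $B$ spanned by the entries of $V$. On this finite-dimensional space, the uniform norm and the $C^3$ norm are equivalent. So, by (6), all partial derivatives of $u$ of order at most three are bounded on $B$ by a constant $\kappa_2$ independent of $t,\delta,\varepsilon$ and $Z$.

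Now fix $\delta\le\delta_0$ with $2\kappa_2^2\delta\le1/2$. Then

$$\big|\,\|\partial_1\partial_2u(z^\pm)\|^2-\|\partial_1\partial_2u(z^0)\|^2\big|\le1/2.\tag{7}$$

*Step 3: rescaling.* We claim that there is $\nu\in(0,\delta]$ such that

$$\big|\,\|\partial_1\partial_2u(z^\pm)\|^2-(7\mp2)\big|\le1/2\tag{8}$$

whenever $t\le\nu$, $\varepsilon\le\nu t^4$ and $Z\in\Lambda_\varepsilon(c_\pm)$.

Otherwise, (8) fails for one fixed sign along a sequence with $t\to0$ and $\varepsilon/t^4\to0$. On $[0,1]^2$, define

$$\tilde u(\xi):=t^{-2}u\big(z^\pm+(t\xi_1,t\xi_2,0)\big).$$

By (6), $\|\tilde u\|^2\to R_\pm(\cdot,\pm1)$ uniformly. The third derivatives of $\tilde u$ are bounded by $\kappa_2t$. So $\tilde u$ differs by $O(t)$ from its Taylor polynomial of degree two at $0$. These Taylor polynomials are therefore bounded, and a subsequence converges to a polynomial map $T$ with $\|T\|^2=R_\pm(\cdot,\pm1)$. Along this subsequence,

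$$\partial_1\partial_2u(z^\pm)=\partial_1\partial_2\tilde u(0)\to\partial_1\partial_2T .$$

By Lemma 3.1(ii), (8) then holds eventually. This contradiction proves the claim.

*Step 4: separation.* Let $W:=\partial_1\partial_2V(z^0)\,(\partial_1\partial_2V(z^0))^T$. This matrix is fixed, and $\|\partial_1\partial_2u(z^0)\|^2=\mathrm{Tr}[ZW]$. If $t\le\nu$ and $Z_\pm\in\Lambda_{\nu t^4}(c_\pm)$, then (7) and (8) give

$$\mathrm{Tr}[Z_+W]\le6,\qquad\mathrm{Tr}[Z_-W]\ge8 .$$

Hence $\|Z_+-Z_-\|\ge2/(1+\|W\|)$. Given a small $\varepsilon>0$, choose $t$ with $\nu t^4=\kappa_0\varepsilon$, and take $c=c_+/\kappa_0$ and $c'=c_-/\kappa_0$. The conclusion follows from (5) and homogeneity. □

*Example 3.1* Let $C=\{y\in\mathbb R^{34}\mid M(y)\succeq0,\ \mathrm{Tr}\,M(y)\le2\}$. This compact set is described by an $11\times11$ inequality, and it contains $\mu(z)$ for all small $z$. The moments of the uniform probability measure on a small ball about $0$ form a strictly feasible point. So the stable Farkas lemma holds for $f=0$. By Proposition 3.1 and Theorem 3.1, $L_F(\varepsilon)$ has exact order $1/\varepsilon$ for this description and for every other strictly feasible lift. No lift has a smaller order.

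## 4 Optimal multipliers in the plane

Throughout this section, $C\subset\mathbb R^2$ is compact, convex and semi-algebraic, with nonempty interior.

Two boundary arcs leave each boundary point. Given one of them, choose orthonormal coordinates centred at the point so that $C\subset\{x_2\ge0\}$ and the arc is tangent to the positive $x_1$-axis. Near the origin, the arc is the graph of a convex semi-algebraic function $\varphi$ on $[0,\eta]$ with $\varphi(0)=\varphi'(0)=0$. Either $\varphi$ vanishes near $0$, or

$$\varphi(\sigma)=b\sigma^q(1+o(1))$$

with $b>0$ and rational $q>1$. In the second case we call the arc *curved of order $q$*.

The boundary is a finite union of points, segments and smooth arcs with nowhere vanishing curvature. So orders other than $2$ occur at only finitely many points. Let $p=p(C)$ be the maximum of $2$ and all orders, and put

$$\alpha:=\frac{p}{2(p-1)}\in\Big(\frac12,1\Big].$$

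In the above coordinates we write $c(a):=(-a,1)$. For small $\eta$ and $\sigma,\tau\in[0,\eta]$,

$$s\big(c(\varphi'(\tau)),(\sigma,\varphi(\sigma))\big)=D(\sigma,\tau):=\varphi(\sigma)-\varphi(\tau)-\varphi'(\tau)(\sigma-\tau).$$

**Theorem 4.1** *For each lift $F$ of $C$, there is $\kappa>0$ such that $L_F(\varepsilon)\ge\kappa\varepsilon^{-(1/2-1/p)}$ for all small $\varepsilon>0$. Moreover, no selection of exact multipliers on the unit disc is Hölder continuous with exponent greater than $\alpha$.*

*Proof* By (1), $c$ is a fixed linear function of $Z\in\Lambda_\varepsilon(c)$. This proves both assertions when $p=2$.

Let $p>2$, and take an arc of order $p$. Choose $w(\sigma)$ semi-algebraically so that $V(\sigma):=F((\sigma,\varphi(\sigma)),w(\sigma))^{1/2}$ is defined. Decrease $\eta$ so that the entries of $V$ are given by Puiseux series on $(0,\eta]$. By elimination of leading terms, their span has a basis $\chi_1,\dots,\chi_N$ with

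$$\chi_j(\sigma)=\sigma^{e_j}(1+o(1)),\qquad e_1<\dots<e_N .$$

Write $V=\sum_j\chi_jV_j$ with constant matrices $V_j$.

For $\varepsilon\le1$, $\tau\in[0,\eta]$ and $Z\in\Lambda_\varepsilon(c(\varphi'(\tau)))$, put $u_j:=Z^{1/2}V_j$. By (1),

$$\Big\|\sum_j\chi_j(\sigma)u_j\Big\|^2=D(\sigma,\tau)+\beta\qquad\forall\sigma\in(0,\eta],\tag{9}$$

with $0\le\beta\le\varepsilon$. The right-hand side is uniformly bounded. Hence $u_j=0$ if $e_j<0$. By equivalence of norms, the remaining $u_j$ are bounded independently of $\tau,\varepsilon$ and $Z$.

We claim that there is $\nu>0$ such that

$$\operatorname{dist}\big(\Lambda_\varepsilon(c(\varphi'(\tau))),\Lambda_\varepsilon(c(0))\big)\ge\nu\tau^{p/2}\qquad\text{if }0<\tau\le\nu,\ \ 0\le\varepsilon\le\nu\tau^p.\tag{10}$$

Suppose not. Then, along a sequence with $\tau\to0$ and $\varepsilon=o(\tau^p)$, the two sets contain matrices $Z$ and $Z^0$, respectively, with $\|Z-Z^0\|=o(\tau^{p/2})$.

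Put $\sigma=\tau r$ in (9), with $r\in[1,2]$, and divide by $\tau^p$. The functions $\tau^{-e_j}\chi_j(\tau r)$ converge uniformly to the linearly independent functions $r^{e_j}$. So the coefficients $\tau^{e_j-p/2}u_j$ are bounded, and we may assume that they converge to matrices $T_j$. Since the $u_j$ are bounded, $T_j=0$ unless $j$ belongs to $J:=\{j\mid0\le e_j\le p/2\}$. Treating $Z^0$ in the same way, we obtain

$$\Big\|\sum_{j\in J}r^{e_j}T_j\Big\|^2=b(r^p-pr+p-1),\qquad\Big\|\sum_{j\in J}r^{e_j}T_j^0\Big\|^2=br^p .$$

Comparing the lowest powers in the second identity shows that $e_k=p/2$ for some $k$, that $\|T_k^0\|^2=b$, and that all other $T_j^0$ vanish. The first identity at $r=1$ gives $\sum_{j\in J}T_j=0$.

Consider the linear functionals

$$H_\tau(X):=\sum_{j\in J}\tau^{e_j-p/2}\,\mathrm{Tr}[V_j^TXV_k].$$

We have $H_\tau(Z)\to\langle\sum_{j\in J}T_j,T_k\rangle=0$, and similarly $H_\tau(Z^0)\to b$. But $\|H_\tau\|=O(\tau^{-p/2})$, so $H_\tau(Z-Z^0)\to0$. This contradiction proves (10).

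The two objectives in (10) are at distance $\varphi'(\tau)=O(\tau^{p-1})$, and their halves lie in the unit disc for small $\tau$. Thus $L_F(\nu\tau^p/2)\ge\kappa_1\tau^{1-p/2}$, which is the first assertion. The second follows from (10) with $\varepsilon=0$. □

To attain these bounds, we extract from the slack a square that equals it at a given objective. The remainder is then small, and Lemma 2.2 applies to it after division by a small factor.

**Lemma 4.1** *Suppose that $C\subset\{x_2\ge0\}$ and that the origin is the rightmost point of $C$ on the $x_1$-axis. Let $\psi(a):=-v(c(a))$. Then there are $a_1,\kappa>0$ and a semi-algebraic function $h$ on $[0,a_1]$ such that:*

(i) *$0\le\psi(a)\le\kappa a^{p/(p-1)}$ and $a/\kappa\le h(a)\le\kappa a^\alpha$ on $[0,a_1]$.*

(ii) *For each $x\in C$, there is $\lambda\ge0$ with $s(c(a),x)\ge x_2(1-\lambda h(a))^2$ for all $a\in[0,a_1]$.*

*Proof* The function $\psi(a)=\max_{x\in C}(ax_1-x_2)$ is convex and nonnegative, and $\psi(0)=0$. Suppose first that $\psi(a_1)=0$ for some $a_1>0$. Then $\psi=0$ on $[0,a_1]$, and

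$$s(c(a),x)=(1-a/a_1)x_2+(a/a_1)s(c(a_1),x)\ge x_2(1-a/a_1)^2 .$$

So $h(a)=a$ and $\lambda=1/a_1$ will do.

Otherwise, the arc to the right of the origin is tangent to the $x_1$-axis and is curved of some order $q\le p$. Choose $\eta$ so small that $\varphi$ is $C^2$ with $\varphi''>0$ on $(0,\eta]$, and $\rho:=\sqrt\varphi$ is convex or concave on $[0,\eta]$. This is possible because $\rho''$ is semi-algebraic. Define

$$g:=\rho\ \text{ if $\rho$ is convex},\qquad g:=\varphi'\ \text{ otherwise}.$$

Write $a=\varphi'(\tau)$ and $a_1=\varphi'(\eta)$, and put $h(a):=g(\tau)$.

We have $\psi(a)=a\tau-\varphi(\tau)=O(a^{q/(q-1)})$. If $\rho$ is convex, then $h(a)=O(a^{q/(2(q-1))})$ and $a/h(a)=2\rho'(\tau)$. Otherwise $h(a)=a$. In both cases $h$ is increasing and $a/h(a)$ is nondecreasing. Since $q\le p$, this gives (i), and also

$$a/a_1\le h(a)/h(a_1)\le1.\tag{11}$$

We next show that

$$D(\sigma,\tau)\ge\varphi(\sigma)\big(1-g(\tau)/g(\sigma)\big)^2\qquad\forall\sigma\in(0,\eta],\ \tau\in[0,\eta].\tag{12}$$

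Equality holds for $\tau=0$. Fix $\tau>0$, and let $E(\sigma)$ be the left-hand side minus the right-hand side. If $\rho$ is convex, then

$$E(\sigma)=2\rho(\tau)\big[\rho(\sigma)-\rho(\tau)-\rho'(\tau)(\sigma-\tau)\big]\ge0 .$$

Otherwise $\rho$ is concave, so $K:=\varphi/(\varphi')^2=1/(2\rho')^2$ is nondecreasing, and $E=D(\cdot,\tau)-K(\varphi'-a)^2$. Differentiating $K(\varphi')^2=\varphi$ gives $K'\varphi'+2K\varphi''=1$. Hence

$$E'=(\varphi'-a)\big[1-K'(\varphi'-a)-2K\varphi''\big]=aK'(\varphi'-a).$$

So $E$ attains its minimum at $\sigma=\tau$, where it vanishes. This proves (12).

Now let $x\in C$, and recall that $s(c(a),x)=x_2-ax_1+\psi(a)$. If $x_2=0$, then (ii) is trivial. If $x_2=\varphi(\sigma)$ with $\sigma\in(0,\eta]$, the supporting line at $\sigma$ gives $x_1\le\sigma$. Then $s(c(a),x)\ge D(\sigma,\tau)$, and (12) gives (ii) with $\lambda=1/g(\sigma)$.

Finally, if $x_2>\varphi(\eta)$, the supporting line at $\eta$ gives $x_1\le\eta+(x_2-\varphi(\eta))/a_1$. By (11) and (12),

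$$s(c(a),x)\ge D(\eta,\tau)+(x_2-\varphi(\eta))(1-a/a_1)\ge x_2\big(1-h(a)/h(a_1)\big)^2 .$$

Hence (ii) holds. □

**Theorem 4.2** (Optimal Lift) *The set $C$ has a strictly feasible lift $F$ such that:*

(i) *There is a selection of exact multipliers that is Hölder continuous with exponent $\alpha$ on the unit disc.*

(ii) *$L_F(\varepsilon)=O(\varepsilon^{-(1/2-1/p)})$ as $\varepsilon\downarrow0$.*

*Proof* *Step 1: local factorizations.* Fix a unit vector $c_0$ and one side of $c_0$ on the circle. Choose coordinates as in Lemma 4.1, so that $c_0=c(0)$ and the nearby objectives on that side are positive multiples of $c(a)$, $a>0$. The curve

$$\gamma(a):=\big(1,\ h(a),\ a/h(a),\ \psi(a)/h(a)\big),\qquad0<a\le a_1,$$

is bounded by Lemma 4.1(i). For $x\in C$ and $\lambda$ as in Lemma 4.1(ii),

$$0\le\frac{s(c(a),x)-x_2(1-\lambda h(a))^2}{h(a)}=(2\lambda x_2,\,-\lambda^2x_2,\,-x_1,\,1)^T\gamma(a).$$

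Since $x_2=s(c_0,x)$, Lemma 2.2 gives

$$s(c(a),x)=s(c_0,x)(1-\lambda h(a))^2+h(a)\mathrm{Tr}[Y(a)A'].\tag{13}$$

Here $Y$ is bounded, semi-algebraic and independent of $x$, while $\lambda$ and $A'\succeq0$ are independent of $a$.

Carry this out on both sides of $c_0$, and mark the resulting objects by $+$ and $-$. Extend $h_\pm$ and $h_\pm Y_\pm$ by zero to $c_0$ and to the opposite side. With the column vectors $\mathbf h=(1,h_+,h_-)$ and $\mathbf n=(1,-\lambda_+,-\lambda_-)$, put

$$Z:=\mathrm{diag}(\mathbf h\mathbf h^T,\ h_+Y_+,\ h_-Y_-),\qquad A(x):=\mathrm{diag}\big(s(c_0,x)\mathbf n\mathbf n^T,\ A'_+,\ A'_-\big).$$

By (13), $\mathrm{Tr}[ZA(x)]=s(c(a),x)$ on both sides. Dividing $Z$ by $\|c(a)\|$, we obtain a semi-algebraic factorization on an open arc about $c_0$ with

$$\|Z(c)-Z(c_0)\|=O(\|c-c_0\|^\alpha)\qquad\text{as }c\to c_0.\tag{14}$$

After shrinking the arc, $Z$ is $C^1$ except possibly at $c_0$.

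*Step 2: the lift.* Cover the circle by finitely many such arcs, with factorizations $Z_i$ and matrices $A_i(x)$. Take a Lipschitz semi-algebraic partition of unity $(\omega_i)$, with each $\omega_i$ compactly supported in the corresponding arc. Then $Z:=\mathrm{diag}(\omega_iZ_i)$ is a semi-algebraic factorization on the circle, with $A(x)=\mathrm{diag}(A_i(x))$. It satisfies (14) at every $c_0$, with a constant that may depend on $c_0$.

Let $F$ be the lift given by Lemma 2.1. Compression preserves the properties of $Z$ just stated. Extending $Z$ by positive homogeneity gives a continuous semi-algebraic selection of exact multipliers.

*Step 3: the estimates.* The map $Z$ is $C^1$ outside finitely many rays. On either side of such a ray, use the coordinates of Step 1. By (14) and the Puiseux expansion,

$$\Big\|\frac{d}{da}Z(c(a))\Big\|=O(a^{\alpha-1}).\tag{15}$$

Integrating (15) shows that $Z$ is Hölder continuous with exponent $\alpha$ on the circle. By homogeneity the same holds on the disc, which proves (i).

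Let $a_\varepsilon:=\kappa_1\varepsilon^{(p-1)/p}$. By Lemma 4.1(i), we can choose $\kappa_1$ so that $\psi(a_\varepsilon)\le\varepsilon$ on each of these finitely many sides, for all small $\varepsilon$. The sectors spanned by $c(0)$ and $c(a_\varepsilon)$ have disjoint interiors when $\varepsilon$ is small. On each sector, replace $Z$ by the linear map that agrees with it on the two bounding rays.

For $0\le a\le a_\varepsilon$, the new matrix at $c(a)$ is positive semi-definite and certifies the lower bound

$$-(a/a_\varepsilon)\psi(a_\varepsilon)\ge-\varepsilon\ge v(c(a))-\varepsilon .$$

Since $\|c(a)\|\ge1$, the new map selects $\varepsilon$-multipliers on the unit disc. It is continuous. By (14) inside the sectors and (15) outside them, its Lipschitz constant is

$$O(a_\varepsilon^{\alpha-1})=O(\varepsilon^{-(1/2-1/p)}).$$

Hence (ii) holds. □

**Corollary 4.1** *Let $C\subset\mathbb R^2$ be compact, convex and semi-algebraic, with nonempty interior. Then the following are equivalent:*

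(i) *Some lift of $C$ has a Lipschitz selection of exact multipliers on the unit disc.*

(ii) *Some lift $F$ of $C$ satisfies $\sup_{\varepsilon>0}L_F(\varepsilon)<\infty$.*

(iii) *No curved boundary arc of $C$ has order greater than two.*

*Proof* Clearly (i) implies (ii). Theorem 4.1 shows that (ii) implies (iii). If (iii) holds, then $\alpha=1$, and Theorem 4.2 gives (i). □

*Example 4.1* Reformulation can make a real difference. Let $C$ be the intersection of the two ellipses $x_1^2+x_2^2\pm x_1x_2\le x_2$, each written as a $3\times3$ block by a Schur complement. For small $a\ne0$, the minimizer of $x_2-ax_1$ has $ax_1>x_2>0$. Only one constraint is active there, and which one depends on the sign of $a$. An exact multiplier vanishes in the other block. A continuous selection would therefore give $Z=0$ at $c=(0,1)$, which is impossible. However, $p(C)=2$, so another lift has Lipschitz exact multipliers.

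## 5 Stable multipliers in cone programming

We now specialize the preceding results to two standard classes of cone programs.

Let $g_1,\dots,g_r$ be nonzero polynomials on $\mathbb R^n$ of degree at most $2d$, and let $g_0=1$. The feasible set $C_d$ of the moment relaxation of order $d$ [10] consists of the linear functionals $y$ on polynomials of degree at most $2d$ such that

$$y(1)=1,\qquad y(g_iP^2)\ge0\quad\text{whenever }\deg(g_iP^2)\le2d .$$

In the coordinates given by the nonconstant monomials, these conditions form a linear matrix inequality, which we call the *standard description*.

**Theorem 5.1** *Let $n\ge3$ and $d\ge2$. Suppose that $\{z\mid g_i(z)\ge0\ \forall i\}$ has nonempty interior and that $C_d$ is bounded. Then $L_F(\varepsilon)$ has exact order $1/\varepsilon$ for the standard description, and order at least $1/\varepsilon$ for every lift of $C_d$.*

*Proof* There is an open ball on which all $g_i$ are positive. The moments of the uniform probability measure on this ball are strictly feasible, so Proposition 3.1 gives the upper bound. For the lower bound, apply Theorem 3.1, where $\pi$ retains the moments of degrees one to four in the first three variables and $U$ is the projection of the ball. □

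Consider next a second-order cone description

$$C=\{x\mid G(x,w)\in S\text{ for some }w\},$$

where $G$ is affine and $S$ is a finite product of cones $\{(t,y)\mid\|y\|\le t\}$. An $\varepsilon$-multiplier of $c$ is now a vector $\lambda\in S$ with $c^Tx-\lambda^TG(x,w)\ge v(c)-\varepsilon$ for all $(x,w)$. Define $L_G(\varepsilon)$ accordingly.

**Theorem 5.2** *Let $C\subset\mathbb R^2$ be compact and convex, with nonempty interior and with a second-order cone description $G$. Then there is $\kappa>0$ such that $L_G(\varepsilon)\ge\kappa\varepsilon^{-(1/2-1/p(C))}$ for all small $\varepsilon>0$.*

*Proof* Let $\mathcal A$ be the linear map to block diagonal matrices given on each factor by

$$(t,y)\mapsto\begin{pmatrix}t&y^T\\y&tI\end{pmatrix}.$$

It is injective and maps $S$ into the positive semi-definite cone. Since $S$ is self-dual, the adjoint $\mathcal A^*$ maps that cone into $S$. It maps it onto $S$, because on each factor it sends $(r,z)(r,z)^T$ to $(r^2+\|z\|^2,2rz)$.

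As $\mathcal A^*$ is surjective, the solutions $W$ of $\mathcal A^*(W)=G(x,w)$ have an affine parametrization $W=F(x,w,w')$. Then $F$ is a lift of $C$, and $\mathrm{Tr}[\mathcal A(\lambda)F]=\lambda^TG$. So $\mathcal A$ maps $\varepsilon$-multipliers of $G$ to $\varepsilon$-multipliers of $F$, and $L_F\le\|\mathcal A\|L_G$. Theorem 4.1 completes the proof. □

*Example 5.1* For rational $p\ge2$, the disc $|x_1|^p+|x_2|^p\le1$ has second-order cone descriptions [2], and $p(C)=p$. For $p=4$, every semi-definite or second-order cone description needs a Lipschitz constant of order at least $\varepsilon^{-1/4}$. Some semi-definite lift attains this order and has exact multipliers with the optimal Hölder exponent $2/3$.

*Remark 5.1* The constants in the lower bounds depend on the lift, so the bounds do not cover families of lifts that change with $\varepsilon$. By Theorem 4.2 and Example 3.1, the least dimension of a compact set that has lifts, all of which require order at least $1/\varepsilon$, lies between $3$ and $34$. We have not determined it.
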